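\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{intro_theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Locally Repairable Codes with Data-Dependent Repair Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local repair costs storage. Suppose that any $k$ out of $n$ symbols of $\alpha$ bits recover a file, and that each symbol is a function of $r$ others. Papailiopoulos and Dimakis showed that the file is then at least $\lfloor k/(r+1)\rfloor\alpha$ bits smaller than that of an MDS code. Their bound covers nonlinear codes, but it assumes that repair groups are fixed in advance.

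We study how far this assumption can be relaxed. The bound survives when the helpers are read adaptively. It fails for \emph{certificate locality}, where the $r$ helpers may depend on the stored codeword, but their contents alone must still determine the lost symbol. For every fixed ratio $k/n<1$, all large $r$, and $\alpha$ at least a large constant times $r$, there are arbitrarily long codes that exceed the bound by $\Theta(n)$ bits, and this order is optimal. If the decoder may return a list of size $2^r$, then the optimal loss for long binary codes at a fixed ratio $k/n$ is $2^{-\Theta(r)}n$, whereas fixed groups lose $\Omega(n/r)$. Finally, for $k\le n^{1/2-\epsilon}$ we construct codes with $O(\log n)$-bit symbols that store only \emph{one bit} less than an MDS code and have polylogarithmic certificate locality. Any code with the same parameters and fixed repair groups has locality at least $k$.
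\end{abstract}

\section{Introduction}
\label{sec:intro}

Erasure-coded storage systems spend much of their effort on rebuilding single nodes. A maximum-distance separable (MDS) code uses the least storage for a given reliability, but every repair involves at least as many nodes as it takes to decode the whole file. Locally repairable codes (LRCs) accept extra storage so that a small number $r$ of helpers is enough, and they have been implemented in large clusters~\cite{azure,xorbas}.

The amount of extra storage is well understood. Gopalan \textit{et al.}~\cite{ghsy} found the trade-off for scalar linear codes. Papailiopoulos and Dimakis~\cite{pd} extended it to vector and nonlinear codes: if a file of $M$ bits is stored in $n$ symbols of $\alpha$ bits, each of locality $r$, then the distance satisfies
\begin{equation}
d\le n-\left\lceil\frac{M}{\alpha}\right\rceil-\left\lceil\frac{M}{r\alpha}\right\rceil+2. \label{eq:pd}
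\end{equation}
The bound is attained when $(r+1)\mid n$~\cite{pd}, even over fields of size linear in $n$ for suitable parameters~\cite{tb}. Later work on nonlinear LRCs includes structure theorems~\cite{fy}, alphabet-dependent bounds~\cite{cm}, polymatroid bounds~\cite{wfh}, and linear programming bounds~\cite{lwx,kx}.

The generality of \eqref{eq:pd} raises a question that does not arise for linear codes. Informally, locality asks that a lost symbol can be rebuilt from $r$ others. The formal definition in \cite{pd}, and in the works above, also asks that these be the \emph{same} $r$ symbols for every file. There are three possibilities:
\textit{i)} the helpers are fixed,
\textit{ii)} each helper is chosen after the previous ones have been read, or
\textit{iii)} the helpers depend on the codeword in an arbitrary way.
The three coincide for linear codes. A nonlinear code, however, can arrange its repair groups differently for different files.

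There is a good reason to expect that this freedom is useless. When no distance is required, all three notions have the same largest rate, $r/(r+1)$. This is the content of the satisfiability coding lemma of Paturi, Pudl\'ak, and Zane~\cite{ppz}; see also its entropic versions by Meir and Wigderson~\cite{mw} and by Smal and Talebanfard~\cite{st}. To our knowledge, the trade-off between the third notion and code distance has not been studied. We show that it is very different from \eqref{eq:pd}.

\medskip
\noindent{\bf Our Contributions:}
We first define the third notion, and then state our three contributions.

\begin{defin}
\label{def:cert}
Let $\cC$ be a code of length $n$. A set $R\subseteq[n]\setminus\{i\}$ is a \emph{certificate} for symbol $i$ of a codeword $y$ if every codeword that agrees with $y$ on $R$ also agrees with $y$ at $i$. The code has \emph{certificate locality} $r$ if every symbol of every codeword has a certificate of size at most $r$.
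\end{defin}

Repair from a certificate is exact, and it uses only the positions and contents of the helpers. The newcomer does not have to trust whoever selected them. The definition does not charge for \emph{finding} the helpers, so it is weaker than the one in \cite{pd}, and our codes do not contradict the theorem proved there.

We write $k=n-d+1$ and call $\Delta=k\alpha-M$ the \emph{loss} of the code. MDS codes have loss $0$, and \eqref{eq:pd} is equivalent to $\Delta\ge\lfloor k/(r+1)\rfloor\alpha$. More generally, a code is \emph{$(k,L)$-decodable} if at most $L$ codewords share their values on any $k$ positions. The case $L=1$ means distance at least $n-k+1$.

\medskip
\noindent\textit{1) Bounds for data-dependent repair:}
\begin{intro_theo}
Let $r<n$ and $t=\lfloor k/(r+1)\rfloor$. A $(k,L)$-decodable code with adaptive locality $r$ has $\Delta+\log L\ge t\alpha$. One with certificate locality $r$ has
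\[
\Delta+\log L\ \ge\ \max\left\{t\alpha-\log\binom{n}{k-t},\ \ \alpha\binom{k}{r+1}\Big/\binom{n-1}{r}\right\}.
\]
\end{intro_theo}
\noindent
Hence \eqref{eq:pd} extends to adaptive repair, and certificates can improve on it by at most $n$ bits. These proofs are short adaptations of arguments in \cite{fy,cm,ppz}. Our main results are the constructions below.

\medskip
\noindent\textit{2) Codes beyond the bound at every relative distance:}
\begin{intro_theo}
For every $\rho\in(0,1)$ there are positive constants $c,A,r_0$ with the following property. For all $r\ge r_0$, all $\alpha\ge A(r+1)$, and infinitely many $n$, there is a code with certificate locality $r$ and distance at least $n-k+1$, where $k=\lfloor\rho n\rfloor$, whose loss is
\[
\Delta\le\frac{k\alpha}{r+1}-cn.
\]
\end{intro_theo}
\noindent
By Theorem~1, the gain has the optimal order. For $\alpha=\lceil A\rceil(r+1)$ it is a fixed fraction of the entire cost of locality. Thus the asymptotic rate--distance trade-off of \eqref{eq:pd} is exceeded with constant locality and a constant alphabet. The fraction that we obtain is small. Much more can be gained if short lists are allowed.
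\begin{intro_theo}
For every $\rho\in(0,1)$ there are positive constants $c,r_0$ such that, for all $r\ge r_0$ and infinitely many $n$, there is a binary $(\lfloor\rho n\rfloor,2^r)$-decodable code with certificate locality $r$ and loss $\Delta\le 2^{-cr}n$.
\end{intro_theo}
\noindent
For such codes Theorem~1 gives $\Delta/n\ge\rho^{r+1}/(r+1)-o(1)$, so the optimal normalized loss is $2^{-\Theta(r)}$. With fixed or adaptive repair it is at least $\rho/(r+1)-o(1)$, for the same list size. Theorems~2 and~3 are existence results.

\medskip
\noindent\textit{3) Reed--Solomon based codes that lose a single bit:}
\begin{intro_theo}
Fix $\eta\in(0,1)$. Let $n$ be sufficiently large, $1\le k\le n^{1-\eta}$, and $\alpha=\lceil3\log n\rceil$. There is a code with distance at least $n-k+1$, certificate locality $r\le(\log n)^{9/\eta}$, and loss
\[
\Delta=\left\lceil k^2/n^{1-\eta}\right\rceil.
\]
Moreover, the helpers can select themselves: each surviving node decides whether to respond from the index of the lost node and its own symbol, and the at most $r$ nodes that respond form a certificate.
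\end{intro_theo}
\noindent
For $k\le n^{(1-\eta)/2}$ the loss is one bit, and the code meets the ordinary Singleton bound $d=n-\lceil M/\alpha\rceil+1$. Both relaxations are necessary. By Theorem~1, a loss of one bit forces \emph{adaptive} locality at least $k$, and a loss of zero forces \emph{certificate} locality at least $k$. These codes have vanishing rate. Their construction relies on the polynomial evaluation data structure of Kedlaya and Umans~\cite{ku}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:bounds} proves the bounds. Section~\ref{sec:random} gives the two random constructions, and Section~\ref{sec:rs} gives the Reed--Solomon construction.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $H_2$ is the binary entropy function. We use the estimate $\sum_{i\le\gamma n}\binom ni\le2^{H_2(\gamma)n}$ for $\gamma\le1/2$, and the inequality $1-x\ge2^{-2x}$ for $0\le x\le1/2$.

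A code is a nonempty set $\cC\subseteq\Sigma^n$, where $|\Sigma|=q=2^\alpha$. Its file size is $M=\log|\cC|$. We write $y_S$ for the restriction of a word $y$ to $S\subseteq[n]$. The loss of a $(k,L)$-decodable code, $k\le n$, is $\Delta=k\alpha-M$. Decodability and locality are inherited by subcodes, so $M$ can always be rounded down to an integer.

\begin{defin}[Fixed and adaptive locality]
A code has \emph{fixed locality} $r$ if for every $i$ a single set of size at most $r$ is a certificate for symbol $i$ of all codewords. It has \emph{adaptive locality} $r$ if for every $i$ there is a decision tree that reads at most $r$ symbols, never reads symbol $i$, and outputs $y_i$ on every codeword $y$.
\end{defin}

Fixed locality is the notion of \cite{pd}. It implies adaptive locality, which in turn implies certificate locality, since the symbols read by a tree form a certificate.

\begin{rem}
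If $\cC$ is closed under subtraction, then a certificate for symbol $i$ of the zero codeword is a certificate for symbol $i$ of every codeword. So certificates do not help scalar or vector linear codes, and nonlinearity is essential in all our constructions.
\end{rem}

\begin{rem}
To restate \eqref{eq:pd} in terms of the loss, let $\kappa=\lceil M/\alpha\rceil$. Then \eqref{eq:pd} reads $\kappa+\lceil\kappa/r\rceil-1\le k$. The left side increases with $\kappa$, and the largest integer solution is $\kappa=k-\lfloor k/(r+1)\rfloor$. Hence \eqref{eq:pd} holds if and only if $\Delta\ge\lfloor k/(r+1)\rfloor\alpha$.
\end{rem}

\section{Bounds for Adaptive and Certificate Locality}
\label{sec:bounds}

The proof of \eqref{eq:pd} collects repair groups into a set of $k$ nodes with small entropy. When the groups depend on the data, so does this set, and its identity may carry information about the file. We show that an adaptive procedure cannot exploit this, and we bound how much a certificate can.

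\begin{theo}
\label{theo:bounds}
Let $\cC$ be $(k,L)$-decodable, let $r<n$, and let $t=\lfloor k/(r+1)\rfloor$.
\begin{enumerate}
\item[(a)] If $\cC$ has adaptive locality $r$, then $\Delta+\log L\ge t\alpha$.
\item[(b)] If $\cC$ has certificate locality $r$, then $\Delta+\log L\ge t\alpha-\log\binom{n}{k-t}$.
\item[(c)] If $\cC$ has certificate locality $r$, then $\Delta+\log L\ge\alpha\binom{k}{r+1}/\binom{n-1}{r}$.
\end{enumerate}
\end{theo}

\begin{proof}
\underline{Part \textit{(a)}.}
We pass to smaller and smaller subcodes, as in \cite{fy,cm}. Repeat the following $t$ times. Pick a position $i$ that has not been fixed, and run its decision tree. Whenever the tree reads a position that has not been fixed, fix it to its most frequent value in the current subcode. This shrinks the subcode by a factor of at most $q$. When the tree halts, symbol $i$ is constant on the subcode, and we fix it at no cost.

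At most $t(r+1)\le k$ positions are now fixed. Fix further positions to their most frequent values until there are exactly $k$. We paid for $k-t$ of them, so $|\cC|q^{-(k-t)}\le L$.

\smallskip
\noindent\underline{Part \textit{(b)}.}
Fix a codeword $y$ and set $S_0=\emptyset$. For $j=1,\ldots,t$, pick $i_j\notin S_{j-1}$ and a certificate $R_j$ of size at most $r$ for symbol $i_j$ of $y$. Set $S_j=S_{j-1}\cup R_j\cup\{i_j\}$. Enlarge $S_t$ to a set $S$ of size $k$, and let $T=S\setminus\{i_1,\ldots,i_t\}$.

We have $R_j\subseteq T\cup\{i_1,\ldots,i_{j-1}\}$. By induction on $j$, any codeword that agrees with $y$ on $T$ agrees with it on $S$. Hence the map $y\mapsto(T,y_T)$ is at most $L$-to-one, and $|\cC|\le L\binom{n}{k-t}q^{k-t}$.

\smallskip
\noindent\underline{Part \textit{(c)}.}
We stop the argument of \cite{ppz} after $k$ steps. Let $\pi=(\pi_1,\ldots,\pi_k)$ be a sequence of distinct positions. Step $j$ is \emph{forced} for $y$ if $\{\pi_1,\ldots,\pi_{j-1}\}$ is a certificate for symbol $\pi_j$ of $y$. Let $N_\pi(y)$ count the forced steps.

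Generate symbols for $\pi_1,\ldots,\pi_k$ in order. If some codewords match the symbols so far and they all agree at the next position, copy their value. Otherwise, draw a uniform symbol. The restriction of $y$ is generated with probability $q^{N_\pi(y)-k}$, and at most $L$ codewords share a restriction. Therefore
\begin{equation}
\sum_{y\in\cC}q^{N_\pi(y)-k}\le L. \label{eq:kraft}
\end{equation}
Now choose $\pi$ uniformly. Each certificate can be enlarged to size exactly $r$, so step $j$ is forced with probability at least $\binom{j-1}{r}/\binom{n-1}{r}$. Summing over $j$ gives $\mathbb{E}N_\pi(y)\ge\binom{k}{r+1}/\binom{n-1}{r}$. Take expectations in \eqref{eq:kraft} and apply Jensen's inequality to each term.
\end{proof}

\begin{rem}
For $k=n$ and $L=1$, part (c) is the rate bound $r/(r+1)$. For $k=\lfloor\rho n\rfloor$ and fixed $r$, its right side is $(1+o(1))\,\alpha n\rho^{r+1}/(r+1)$. It is positive whenever $r<k$.
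\end{rem}

\section{Exceeding the Bound: Random Codes}
\label{sec:random}

We first establish the result for unique decoding.

\begin{theo}
\label{theo:unique}
For every $\rho\in(0,1)$ there are $c,A,r_0>0$ such that, for all $r\ge r_0$, all $\alpha\ge A(r+1)$, and infinitely many $n$, there is a $(k,1)$-decodable code with $k=\lfloor\rho n\rfloor$, certificate locality $r$, and $\Delta\le k\alpha/(r+1)-cn$.
\end{theo}

As in \cite{pd}, every codeword splits the nodes into disjoint groups of size $r+1$, each protected by an XOR. Here the splitting is part of the data. The worst sets of $k$ nodes for a codeword are close to unions of its groups. We arrange that such a set reveals almost the whole splitting, which gives it $\Omega(n)$ additional bits. The first subsection defines the words that we use. The second bounds the probability that two of them agree on $k$ nodes, and the third extracts the code. The fourth treats list decoding.

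\subsection{A row--column gadget and its valid words}

Let $\sigma=\max\{\rho,1-\rho/2\}<1$. For an integer $w\ge2$, put $b=\lceil\log(64w)\rceil$ and $\beta=2e\sigma^w$. Fix $w$, and then $\gamma\in(0,\rho/4]$, such that
\begin{equation}
\beta(1+2wb)\le\frac1{16},\qquad H_2(\gamma)+2wb\gamma\le\frac1{64w^2}. \label{eq:const}
\end{equation}
Set $A=\lceil(b+2)/\gamma\rceil$. Choose $r_0$ so that for $r\ge r_0$,
\[
m=\left\lfloor\frac{r+1}{2w}\right\rfloor\ge\max\{16w(b+1),\,2w/\beta\}.
\]
Let $g$ be a large multiple of $w$, and put $n=g(r+1)$ and $N=gm/w$. Then
\begin{equation}
\frac{n}{4w^2}\le N\le n,\qquad (b+1)g\le\frac N{16},\qquad \beta N>g. \label{eq:sizes}
\end{equation}

There will be $g$ repair groups and $N$ \emph{gadgets}. Gadget $u\in[N]$ has $w$ \emph{slots} $(u,1),\ldots,(u,w)$. We distribute the $wN=gm$ slots among the groups by a standard expander argument.

\begin{lem}
\label{lem:exp}
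There is a map $\phi$ from the slots to $[g]$ that gives each group exactly $m$ slots and has the following property. For every $J\subseteq[g]$ with $|J|\le\sigma g$, at most $\beta N$ gadgets have all their slots mapped into $J$.
\end{lem}

\begin{proof}
Choose $\phi$ uniformly among the maps that give each group $m$ slots, and let $x=\lceil\beta N\rceil$. Since the slots are sampled without replacement, $x$ given gadgets have all their slots in a given $J$ with probability at most $\sigma^{wx}$. The probability that the property fails is thus at most
$2^g(eN/x)^x\sigma^{wx}\le2^{g-x}<1$.
\end{proof}

Each gadget consists of two $w\times w$ arrays of nodes. In addition, each group owns $r+1-2wm$ nodes outside the gadgets. This accounts for all $n$ nodes. A \emph{line} is a row or a column of one array.

Let $z\in\{0,1\}^N$. If $z_u=0$, the rows of both arrays of gadget $u$ are \emph{open} and their columns are \emph{closed}. If $z_u=1$, the columns are open and the rows are closed. The group $\Gamma_j(z)$ consists of the nodes owned by $j$ and, for every slot $(u,a)$ with $\phi(u,a)=j$, the $a$-th open line of each of the two arrays of $u$. In that case we say that $j$ \emph{touches} $u$. For every $z$, the groups partition $[n]$ into sets of size $r+1$. The group $\Gamma_j(z)$ depends only on the bits of the gadgets that $j$ touches.

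We split each symbol into a \emph{label} in $\F_2^b$ and a \emph{payload} in $\F_2^{\alpha-b}$.

\begin{defin}[Valid words]
A word is \emph{valid for $z$} if
\textit{i)} the labels on every closed line sum to zero,
\textit{ii)} the labels on every open line have a nonzero sum, and
\textit{iii)} the payloads in every group $\Gamma_j(z)$ sum to zero.
Let $\cV$ be the set of words that are valid for some $z$.
\end{defin}

The key property is the following.
\begin{quote}
$(\ast)$\quad In a valid word, the labels on any one line of gadget $u$ determine $z_u$.
\end{quote}
Indeed, their sum tells whether the line is open. In particular, a word of $\cV$ is valid for exactly one $z$. By symmetry between rows and columns, every $z$ has the same number of valid words.

\subsection{The probability of agreeing on $k$ nodes}

Fix a word $y$ that is valid for $z$. For a set $S$ of $k$ nodes, define the following with respect to $z$:
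\begin{itemize}
\item $J(S)$ is the set of groups contained in $S$;
\item $U(S)$ is the set of gadgets touched by a group in $J(S)$;
\item $D(S)$ is the number of closed lines contained in $S$.
\end{itemize}

\begin{lem}
\label{lem:oneset}
If $y'$ is uniform in $\cV$, then
\[
\log\Pr\{y'_S=y_S\}\le\frac N{16}-|U(S)|+bD(S)-\alpha\big(k-|J(S)|\big).
\]
\end{lem}

\begin{proof}
Let $z'$ be the vector for which $y'$ is valid. It is uniform in $\{0,1\}^N$. Suppose that $y'_S=y_S$. By $(\ast)$, $z'$ and $z$ agree on every gadget that has a line inside $S$. It follows that $z'=z$ on $U(S)$, and that the groups and closed lines of $z'$ inside $S$ are exactly those of $z$. The condition on $U(S)$ has probability $2^{-|U(S)|}$.

Fix a vector $z'$ with these properties, and first draw a uniform word subject only to conditions \textit{i)} and \textit{iii)}. Its labels and payloads are independent, and each of the two is uniform subject to parity checks with disjoint supports. A check that is not contained in $S$ does not constrain the restriction to $S$. Hence this word equals $y$ on $S$ with probability at most
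\[
2^{-b(k-D(S))-(\alpha-b)(k-|J(S)|)}\le2^{bD(S)-\alpha(k-|J(S)|)}.
\]
An open line meets each closed line of its array in one node, and $w\ge2$, so its label sum is uniform. Condition \textit{ii)} therefore holds in one array with probability at least $1-w2^{-b}\ge63/64$. The $2N$ arrays have independent labels. Conditioning on \textit{ii)} thus increases any probability by a factor of at most $(64/63)^{2N}\le2^{N/16}$.
\end{proof}

\begin{lem}
\label{lem:allsets}
Let $t^*=k/(r+1)$. If $y'$ is uniform in $\cV$, then it agrees with $y$ on at least $k$ nodes with probability at most
$2^{-\alpha(k-t^*)+1+g-13N/16}$.
\end{lem}

\begin{proof}
We sum Lemma~\ref{lem:oneset} over all $S$. Note that $|J(S)|\le t^*\le\rho g$.

\smallskip
\noindent\underline{Case \textit{i)} $|J(S)|\le t^*-\gamma g$.}
There are at most $2^n$ such sets, and $D(S)\le n$. Moreover, $\alpha\gamma g\ge A\gamma n\ge(b+2)n$. These sets contribute at most
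\[
2^{-\alpha(k-t^*)+N/16-n}\le2^{-\alpha(k-t^*)+g-13N/16}.
\]

\noindent\underline{Case \textit{ii)} $|J(S)|>t^*-\gamma g$.}
Now $S$ consists of the groups in $J(S)$ and at most $\gamma n$ \emph{extra} nodes. There are at most $2^{g+H_2(\gamma)n}$ such sets.

For large $g$ we have $|J(S)|\ge\rho g/2$, so Lemma~\ref{lem:exp} applies both to $J(S)$ and to its complement. Applied to the complement, it gives $|U(S)|\ge(1-\beta)N$.

A closed line crosses every open line of its array. If it lies in $S$, then either all slots of its gadget are mapped into $J(S)$, or the gadget contains an extra node. At most $\beta N+\gamma n$ gadgets are of these two kinds, and each has $2w$ closed lines. Hence $D(S)\le2w(\beta N+\gamma n)$.

By \eqref{eq:const} and \eqref{eq:sizes}, the logarithm of the contribution of this case is at most
\begin{align*}
&-\alpha(k-t^*)+\frac N{16}+g-N+\beta(1+2wb)N+\big(H_2(\gamma)+2wb\gamma\big)n\\
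&\qquad\le-\alpha(k-t^*)+g-\frac{13N}{16}.
\end{align*}
Adding the two cases proves the lemma.
\end{proof}

\subsection{Extracting the code and establishing its locality}

We use the greedy argument of Gilbert. Pick a word of $\cV$, discard all words that agree with it on at least $k$ nodes, and repeat. By Lemma~\ref{lem:allsets}, this produces a $(k,1)$-decodable code with at least $2^{\alpha(k-t^*)-1-g+13N/16}$ words.

It remains to protect the labels. Each word has $g$ label sums, one for each of its own groups. Keep a largest subcode $\cC$ on which this vector of sums is constant. This costs at most $bg$ bits. By \eqref{eq:sizes}, for large $g$,
\[
M\ge\alpha(k-t^*)+\frac{3N}4-1\ge\alpha(k-t^*)+\frac{n}{8w^2}.
\]
This is the required loss, with $c=1/(8w^2)$.

Let $y\in\cC$ be valid for $z$, and let $i\in\Gamma_j(z)$. We claim that the $r$ nodes of $R=\Gamma_j(z)\setminus\{i\}$ form a certificate. Suppose that $y'\in\cC$ is valid for $z'$ and $y'_R=y_R$. Each slot of $j$ contributes two disjoint lines to $\Gamma_j(z)$, and at least one of them avoids $i$. By $(\ast)$, $z'$ agrees with $z$ on all gadgets that $j$ touches, so $\Gamma_j(z')=\Gamma_j(z)$. The two words have the same payload sum and the same label sum on this group. Hence $y'_i=y_i$. This completes the proof of Theorem~\ref{theo:unique}.

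\subsection{Short lists and exponentially small loss}

We now show that the exponential dependence on $r$ in Theorem~\ref{theo:bounds}(c) is correct for list decoding.

\begin{theo}
\label{theo:list}
For every $\rho\in(0,1)$ there are $c,r_0>0$ such that, for all $r\ge r_0$ and infinitely many $n$, there is a binary $(k,2^r)$-decodable code with $k=\lfloor\rho n\rfloor$, certificate locality $r$, and $\Delta\le2^{-cr}n$.
\end{theo}

The idea is to store the parity of each group in short patterns that already occur elsewhere in the word. A pattern for the right parity is almost always present by chance. Patterns for the wrong parity must be forbidden, but a set of $k$ nodes sees very few of these constraints. The counting is a variant of the random coding argument for erasure list decoding~\cite{gur}.

\begin{proof}
Let
\[
\delta=1-\rho,\quad s=\lfloor r/2\rfloor,\quad \lambda=\frac{\delta s}7,\quad\theta=1-\frac\delta5,\quad\epsilon=\theta^{s/3},\quad L=\lceil8/\epsilon\rceil.
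\]
We take $r$ large in terms of $\rho$, so that $\epsilon\le1/8$, $\lambda\ge1$, and $L\le2^r$. We then take $n=gs$ large in terms of $r$.

\smallskip
\noindent\underline{The code.}
Partition $[n]$ into fixed groups $\Gamma_1,\ldots,\Gamma_g$ of size $s$, and let $P_u(x)$ be the parity of a word $x$ on $\Gamma_u$. A \emph{test} for $u$ is an $s$-subset of $[n]\setminus\Gamma_u$ together with a binary pattern on it. A word \emph{passes} the test if it matches the pattern. Every word passes exactly $B=\binom{n-s}{s}$ tests for $u$.

For $u\in[g]$ and $e\in\{0,1\}$, form a family $\cT_{u,e}$ by including each test for $u$ with probability $p$, where $(1-p)^B=2^{-\lambda}$. Also \emph{select} each word of $\{0,1\}^n$ with probability
\[
\nu=2^{k-n+\lambda g-\epsilon n}.
\]
This is at most $1$, since $\lambda g=\delta n/7$. All choices are independent. A word $x$ is
\begin{itemize}
\item \emph{sound} if for every $u$ it passes no test in $\cT_{u,1-P_u(x)}$;
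\item \emph{complete} if for every $u$ it passes some test in $\cT_{u,P_u(x)}$.
\end{itemize}
Let $\cC$ consist of the words that are selected, sound, and complete.

\smallskip
\noindent\underline{Locality.}
Let $y\in\cC$ and $i\in\Gamma_u$. Take $\Gamma_u\setminus\{i\}$ together with the positions of a test in $\cT_{u,P_u(y)}$ that $y$ passes. These are $2s-1\le r$ positions, all different from $i$. A codeword $y'$ that agrees with $y$ on them passes the same test. Since $y'$ is sound, $P_u(y')=P_u(y)$, and so $y'_i=y_i$.

\smallskip
\noindent\underline{Size.}
For a fixed word, the three conditions are independent. Therefore
\[
E:=\mathbb{E}|\cC|=2^n\nu\,2^{-\lambda g}(1-2^{-\lambda})^g\ge2^{k-\epsilon n-2^{1-\lambda}n}.
\]
This is at least $1$ for large $r$ and $n$. Since $|\cC|\le2^n$ always,
\begin{equation}
\Pr\{|\cC|\ge E/2\}\ge2^{-n-1}. \label{eq:big}
\end{equation}

\noindent\underline{List size.}
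Fix a set $S$ of size $k$ and a pattern on it. Call a word \emph{eligible} if it has this pattern, is selected, and is sound. Fix $l<L$ distinct words with this pattern, and condition on their being eligible. We bound the expected number of other eligible words $x$.

Call $x$ \emph{near} if it differs from one of the $l$ words in fewer than $\delta n/4$ positions. Since $n-k\ge\delta n$ and $H_2(1/4)<5/6$, at most $L2^{n-k-\delta n/6}$ words with the pattern are near. Each is selected with probability $\nu$.

Suppose that $x$ is not near. It agrees with each of the $l$ words in at most $(1-\delta/4)n\le\theta(n-s)$ positions. So, for each $u$, it shares at most $\theta^sB$ passed tests with each of them. The conditioning on the families only says that certain tests passed by the $l$ words were left out. For $x$ to be sound, at least $gB(1-L\theta^s)$ further tests must be left out, and this has probability at most $2^{-\lambda g(1-L\theta^s)}$.

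We have $\lambda gL\theta^s\le(n/7)(9/\epsilon)\epsilon^3\le\epsilon n/4$. Hence, for large $n$, the conditional expectation is at most
\[
\nu\left(2^{n-k-\lambda g+\epsilon n/4}+L2^{n-k-\delta n/6}\right)
=2^{-\epsilon n}\left(2^{\epsilon n/4}+L2^{-\delta n/42}\right)\le2^{-\epsilon n/2}.
\]
By induction on $l$, the expected number of ordered $L$-tuples of distinct eligible words is at most $2^{-\epsilon nL/2}\le2^{-4n}$. There are at most $4^n$ choices of $S$ and its pattern. So $\cC$ fails to be $(k,L)$-decodable with probability at most $2^{-2n}$.

Comparing with \eqref{eq:big}, some outcome is $(k,L)$-decodable and has
\[
\Delta\le(\epsilon+2^{1-\lambda})n+1.
\]
Both $\epsilon$ and $2^{-\lambda}$ decay exponentially in $r$, which proves the theorem.
\end{proof}

\section{Reed--Solomon Constructions}
\label{sec:rs}

In this section we keep unique decoding and reduce the loss to as little as one bit, at the price of a low rate.

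\begin{theo}
\label{theo:rs}
Fix $\eta\in(0,1)$. Let $n$ be sufficiently large, $1\le k\le n^{1-\eta}$, and $\alpha=\lceil3\log n\rceil$. There is a $(k,1)$-decodable code with $\Delta=\lceil k^2/n^{1-\eta}\rceil$ and certificate locality $r\le(\log n)^{9/\eta}$. Each surviving node can decide whether to respond from the index of the lost node and its own symbol, in such a way that at most $r$ nodes respond and they form a certificate.
\end{theo}

We use a Reed--Solomon code over a prime field that is slightly smaller than the alphabet. The unused symbols let a node carry a few more bits whenever its field element happens to be small. In these bits we store a table from which any Reed--Solomon symbol can be computed with few lookups. Which nodes hold the table depends on the file, but each of them knows that it does.

We need two published results.

\begin{prop}[\cite{bhp}]
\label{prop:prime}
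For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime.
\end{prop}

\begin{prop}[{\cite[Lemma 2.3]{br}}]
\label{prop:tail}
Let $\tau\ge4$ be even, and let $X$ be a sum of $\tau$-wise independent random variables in $[0,1]$, with mean $\mu$. For every $x>0$,
\[
\Pr\{|X-\mu|\ge x\}\le8\left(\frac{\tau\mu+\tau^2}{x^2}\right)^{\tau/2}.
\]
\end{prop}

Below, ``large $n$'' depends only on $\eta$. Let $\tau=2\lceil\log n\rceil$. If $k<\tau$, a Reed--Solomon code over $\F_{2^\alpha}$ has fixed locality $k$, and a subcode of the right size proves the theorem. So we assume that $k\ge\tau$.

\subsection{Code construction}

Let $q=2^\alpha\ge n^3$ and $\epsilon=k/(4n^{1-\eta})\le1/4$. Since $\epsilon q/2\ge q/(8n)\ge q^{2/3}/8$, Proposition~\ref{prop:prime} gives a prime $p$ with
\[
(1-\epsilon)q\le p\le(1-\epsilon/2)q.
\]
In particular $p>n$. We identify $\F_p$ with $\{0,\ldots,p-1\}$. Files will correspond to polynomials $f\in\F_p[X]$ of degree less than $k$.

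The following lemma is the data structure of Kedlaya and Umans~\cite{ku}, specialized to prime fields. We include the proof to fix the parameters.

\begin{lem}
\label{lem:ku}
There is an integer $\Lambda\le16(\log n)^{6/\eta+2}$ and a set of at most $\Lambda^2kn^{\eta/2}$ \emph{cells} with the following property. Every $f$ has a table $T_f$, with one entry in $\{0,\ldots,\Lambda-1\}$ per cell. For every $i\in[n]$, the value $f(i)$ is a function of the entries in a set $Q(i)$ of at most $\Lambda$ cells. Neither $Q(i)$ nor the function depends on $f$.
\end{lem}

\begin{proof}
Let $h=\lceil(\log n)^{6/\eta}\rceil$, and let $m\ge1$ satisfy $h^{m-1}<k\le h^m$. Set $\Lambda=\alpha(mh+1)$. For large $n$ we have $m\le\log n$ and
\[
\Lambda\le8h\log^2n\le h^{1+\eta/2}.
\]
The first inequality gives the stated bound on $\Lambda$.

Write $f=\sum_{e<k}f_eX^e$ with $0\le f_e<p$, and write each exponent in base $h$ as $e=\sum_{j<m}e_jh^j$. Define the integer polynomial
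\[
F(X_0,\ldots,X_{m-1})=\sum_{e<k}f_e\prod_{j<m}X_j^{e_j}.
\]
Let $v(i)$ be the integer vector with entries $i^{h^j}\bmod p$, for $0\le j<m$. Then $F(v(i))\equiv f(i)\pmod p$, and
\[
0\le F(v(i))<kp^{1+m(h-1)}\le p^{mh+1}\le2^\Lambda.
\]

A cell is a pair $(\ell,v)$, where $\ell\le\Lambda$ is prime and $v\in\{0,\ldots,\ell-1\}^m$. Its entry is $F(v)\bmod\ell$. Let $Q(i)$ consist of the cells $(\ell,v(i)\bmod\ell)$. By the prime number theorem, the product of the primes up to $\Lambda$ exceeds $2^\Lambda$ for large $n$. By the Chinese remainder theorem, these entries determine the integer $F(v(i))$, and hence $f(i)$. The number of cells is at most
\[
\Lambda^{m+1}\le\Lambda^2(h^{m-1})^{1+\eta/2}\le\Lambda^2kn^{\eta/2}.\qedhere
\]
\end{proof}

Let $a=\lfloor(q-p)/\Lambda\rfloor$. For large $n$ we have $a<p$ and $\theta:=a/p\ge\epsilon/(4\Lambda)$. Our alphabet is
\[
\{a,\ldots,p-1\}\ \cup\ \big(\{0,\ldots,a-1\}\times\{0,\ldots,\Lambda-1\}\big).
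\]
It has $p-a+a\Lambda\le q$ elements, so a symbol fits in $\alpha$ bits.

Assign to each cell its own \emph{block} of $B=\lceil32\tau/\theta\rceil$ nodes, with different blocks disjoint. There is enough room. Indeed, $B\le33\tau/\theta\le528\tau\Lambda n^{1-\eta}/k$, so the blocks occupy at most $528\tau\Lambda^3n^{1-\eta/2}\le n$ nodes.

Node $j$ is \emph{marked} for $f$ if $f(j)<a$. It stores
\[
y_j(f)=\begin{cases}
f(j),&\text{if $j$ is not marked},\\
\big(f(j),T_f(u)\big),&\text{if $j$ is marked and lies in the block of cell $u$},\\
\big(f(j),0\big),&\text{if $j$ is marked and lies in no block}.
\end{cases}
\]
We call $f$ \emph{balanced} if every block has at least $2$ and at most $50\tau$ marked nodes. The code consists of the words $y(f)$ with $f$ balanced.

\subsection{Repairing lost nodes}

Suppose that node $i$ is lost. Consider the cells of $Q(i)$, together with the cell whose block contains $i$, if there is one. These at most $\Lambda+1$ cells depend only on $i$. A surviving node responds if it lies in one of their blocks and is marked. It can tell this from $i$ and its own symbol.

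Since $f$ is balanced, each of these blocks has a marked node other than $i$. The responses therefore contain the entries of all these cells. The entries in $Q(i)$ give $f(i)$, which shows whether $i$ was marked. If it was, and $i$ lies in a block, the entry of that block gives the rest of its symbol.

The responding nodes form a certificate. If a codeword $y(f')$ agrees with $y(f)$ on them, then $T_{f'}$ and $T_f$ agree on all the cells considered, so $y_i(f')=y_i(f)$. For large $n$, the number of responses is at most
\[
50\tau(\Lambda+1)=O\big((\log n)^{6/\eta+3}\big)\le(\log n)^{9/\eta}.
\]

\subsection{Distance and file size}

The symbol $y_j(f)$ determines $f(j)$, and distinct polynomials agree on fewer than $k$ points. Hence any $k$ nodes determine the codeword.

It remains to count the balanced polynomials. If $f$ is uniform, then its values are $k$-wise independent and uniform, and $k\ge\tau$. The number of marked nodes in a block has mean $\mu=B\theta\in[32\tau,33\tau]$. By Proposition~\ref{prop:tail}, it deviates from $\mu$ by $\mu/2$ or more with probability at most
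\[
8\left(\frac{4\tau}{\mu}+\frac{4\tau^2}{\mu^2}\right)^{\tau/2}\le8\cdot2^{-\tau}\le\frac8{n^2}.
\]
There are at most $n$ blocks, so a fraction at least $1-8/n\ge2^{-1/2}$ of the $p^k$ polynomials is balanced. Since $p\ge(1-\epsilon)q\ge2^{-2\epsilon}q$, the file size is at least
\[
k\alpha-2\epsilon k-\frac12=k\alpha-\frac12\left(\frac{k^2}{n^{1-\eta}}+1\right)\ge k\alpha-\left\lceil\frac{k^2}{n^{1-\eta}}\right\rceil.
\]
Passing to a subcode of exactly this size completes the proof of Theorem~\ref{theo:rs}.

\begin{rem}
For example, let $\eta=1/5$ and $k=\lfloor n^{2/5}\rfloor$. The code stores $k\alpha-1$ bits and has distance $n-k+1$. With fixed groups, a code of this size and polylogarithmic locality would, by \eqref{eq:pd}, have distance smaller by $n^{2/5-o(1)}$. Theorem~\ref{theo:bounds}(a) shows that a newcomer cannot locate the marked nodes cheaply by probing. A single broadcast of the index $i$ is enough, and each node needs only one bit about its own symbol to decide whether to respond.
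\end{rem}

\section{Conclusions}

The distance bound of Papailiopoulos and Dimakis holds for nonlinear codes and for adaptive repair, but not for repair from certificates. At every fixed relative distance, with large locality and sufficiently large symbols, it can be exceeded by a linear number of bits and by no more. For binary codes with constant-size lists, the cost of locality is exponentially small in $r$. When $k$ is polynomially smaller than $\sqrt n$, one bit of loss reduces the number of helpers from $k$ to a polylogarithm of $n$.

Two questions remain open. The first is whether the exponentially small loss of Theorem~\ref{theo:list} can be achieved, relative to $n\alpha$, with unique decoding over a suitable alphabet. The second is whether a loss of one bit with polylogarithmic certificate locality is possible at constant rate. Theorem~\ref{theo:bounds} rules out neither.

\end{document}
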